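# A Short Proof that Positive and Negative Reachability is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Quesada and Brown proved that it is NP-complete to decide whether a directed graph has a subgraph in which some given pairs of vertices are joined by paths and other given pairs are not. We give a simpler proof, by a reduction from 3-colourability that needs no gadgets. The directed graph depends only on the number of vertices to be coloured, and all of its paths have at most two edges. Each vertex to be coloured gives a positive constraint, and each edge gives negative constraints. A second, independent reduction from SAT shows that the problem remains NP-complete with a single negative constraint, when the number of positive constraints is unrestricted.

**2012 ACM Subject Classification** Theory of computation → Problems, reductions and completeness

**Keywords and phrases** Reachability Constraints, NP-Completeness, Graph Colouring

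## 1 Introduction

The designer of a building or a network often has to provide some routes while ruling out others. Staff must be able to get to their offices, for example, but visitors must not be able to get to the server room. Quesada and Brown [9] model such requirements as positive and negative reachability constraints on a subgraph of a directed graph. Either kind of constraint is easy on its own: keep every edge if all the constraints are positive, and keep none if all are negative. Their main theorem states that the mixed problem, PNRC, is NP-complete.

Their proof encodes a 3SAT formula as a graph with one layer per clause, and forbids paths between complementary occurrences of literals. In this paper we observe that graph colouring is already a special case of PNRC. Suppose that each of several senders must reach its own receiver through one of three relays. Two senders that use the same relay also reach each other's receivers. Forbidding this forces them to use different relays, so the relays act as colours. The resulting proof needs no layers of clauses, no list of conflicting literals and no completion of a partial assignment. It assumes only the classical NP-completeness of 3-colourability.

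Section 2 reviews earlier work and the origins of the ideas we use. Section 3 defines the problem and gives the proof, which is complete by the end of Section 3.2.1. The two subsections after that treat a single negative constraint and bounds on path lengths.

## 2 Related Work

The theorem is due to Quesada and Brown [9, Theorem 2]. Their reduction follows work on paths avoiding forbidden pairs [5], a problem whose hardness goes back to Gabow, Maheshwari and Osterweil [2]. The same device, a path that chooses one literal per clause, has recently been used for negative constraints in control flow graphs [10]. The instances in [9] have a single positive constraint. This restriction is not part of the statement of their theorem, and our instances do not satisfy it.

The idea behind our main reduction is known in other settings. A colouring of a graph can be read as a cover of the diagonal of a matrix by combinatorial rectangles that avoid the positions of the edges. Orlin [7] used this correspondence, in terms of partitions into cliques, to prove that covering by bicliques is hard. Peeters [8] related 3-colourability to low-rank matrices with a non-zero diagonal and prescribed zeros. In our construction each relay supplies one such rectangle. Three central vertices also appear in a hardness proof for Steiner Forest that starts from 3-colourability [1]. To our knowledge, the correspondence has not been applied to PNRC before.

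Our second reduction lets two terminals compete for the variables of a formula. This idea comes from hardness proofs for the undirected 2-Disjoint Connected Subgraphs problem [11]. None of the results mentioned in this section is used in our proofs.

## 3 Positive and Negative Reachability Constraints

We first fix the notation, and then prove the complexity results.

### 3.1 Input and Output

- **Input.** A directed graph $G=(V,E)$ and two sets $PRC$ and $NRC$ of ordered pairs of vertices, called the positive and the negative reachability constraints.
- **Output.** A *solution*, that is, a subgraph $G'$ of $G$ such that:
  - for every $(i,j)\in PRC$, some directed path in $G'$ leads from $i$ to $j$;
  - for every $(i,j)\in NRC$, no directed path in $G'$ leads from $i$ to $j$.

We write $i\to j$ for the edge from $i$ to $j$. We describe subgraphs by their edges, and keep all the vertices.

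### 3.2 Complexity of reachability constraint problems

#### 3.2.1 Positive and negative constraints

▶ **Definition 1** (PNRC [9]). *PNRC is the problem of deciding whether an input $(G,PRC,NRC)$ has a solution.*

A *3-colouring* of a simple undirected graph $H=(U,F)$ is a map $c:U\to\{1,2,3\}$ such that $c(u)\ne c(v)$ whenever $uv\in F$. Deciding whether a given graph has a 3-colouring is NP-complete [3, 6].

▶ **Theorem 2.** *PNRC is NP-complete.*

**Proof.** A proposed solution can be checked with one graph search per constraint, so PNRC is in NP.

For hardness, let $H=(U,F)$ be an instance of 3-colourability. We construct an instance of PNRC as follows.

1. The vertices of $G$ are the three colours $1,2,3$, and two vertices $u,u'$ for each $u\in U$.
2. The edges of $G$ are $u\to k$ and $k\to u'$, for each $u\in U$ and each colour $k$.
3. $PRC=\{(u,u') : u\in U\}$ and $NRC=\{(u,v') : uv\in F\}$, where each edge of $H$ is taken in both orders.

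Suppose that $c$ is a 3-colouring of $H$. Keep just the edges $u\to c(u)\to u'$, for $u\in U$. Then $u$ reaches $v'$ exactly when $c(u)=c(v)$, so every constraint is satisfied.

Conversely, suppose that $G'$ is a solution. For each $u\in U$, choose a path from $u$ to $u'$ in $G'$. It has the form $u\to c(u)\to u'$ for some colour $c(u)$. If $c(u)=c(v)$, then $G'$ contains the path $u\to c(u)\to v'$, and so $uv\notin F$. Hence $c$ is a 3-colouring of $H$.

The instance has $2|U|+3$ vertices, $6|U|$ edges and $|U|+2|F|$ constraints, and it can be written down in polynomial time. ◀

The graph $G$ is acyclic, has no path of more than two edges, and depends only on $|U|$. The problem is therefore NP-complete under these restrictions too.

#### 3.2.2 A single negative constraint

Quesada and Brown found in their experiments that one negative constraint can be enough to make instances difficult [9, Section 6.1]. The next result is a worst-case counterpart of that finding, for general acyclic graphs rather than their road networks. It also gives a second proof of Theorem 2, directly from satisfiability of formulas in conjunctive normal form (SAT), which is NP-complete [4].

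▶ **Theorem 3.** *PNRC is NP-complete when restricted to instances in which $G$ is acyclic and $|NRC|=1$.*

**Proof.** Membership in NP is as before. Given a formula in conjunctive normal form, we construct the following instance.

1. The vertices are $s$, $t$, the variables, and two vertices $a_C,b_C$ for each clause $C$.
2. For each variable $x$, add the edges $s\to x\to t$.
3. For each clause $C$, add $a_C\to s$ and $t\to b_C$. Also add $x\to b_C$ for each positive literal $x$ of $C$, and $a_C\to x$ for each negative literal $\neg x$ of $C$.
4. $PRC=\{(a_C,b_C): C\text{ a clause}\}$ and $NRC=\{(s,t)\}$.

Every edge goes forward in the order: the vertices $a_C$, then $s$, the variables, $t$, and the vertices $b_C$. Thus $G$ is acyclic, and the only paths from $s$ to $t$ are the paths $s\to x\to t$.

Given a satisfying assignment, delete $x\to t$ for each true variable $x$, and delete $s\to x$ for each false one. Now $s$ does not reach $t$. A clause $C$ with a true literal $x$ keeps the path $a_C\to s\to x\to b_C$. A clause $C$ with a true literal $\neg x$ keeps the path $a_C\to x\to t\to b_C$. We therefore have a solution.

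Conversely, given a solution $G'$, make $x$ true exactly when $s\to x$ is in $G'$. For a clause $C$, take a path from $a_C$ to $b_C$ in $G'$. It passes through some variable $x$. If $x$ is true, then $x\to t$ is not in $G'$, so the path uses $x\to b_C$ and $x$ is a literal of $C$. If $x$ is false, then $s\to x$ is not in $G'$, so the path uses $a_C\to x$ and $\neg x$ is a literal of $C$. In both cases $C$ is satisfied.

The instance has size linear in that of the formula, and it can be written down in polynomial time. ◀

#### 3.2.3 Constraints with length bounds

In the length-bound problem of [9], edges have costs and each constraint carries a bound $\lambda$. A positive constraint asks for a path of cost at most $\lambda$, and a negative constraint forbids paths of cost less than $\lambda$.

Give every edge in the proof of Theorem 2 cost 1. Every path from a vertex $u$ to a vertex $v'$ then has cost exactly 2. The solutions are therefore unchanged if the positive constraints have bound 2 and the negative constraints have bound 3. So the length-bound problem is NP-hard even with unit costs and these two bounds. The two optimisation problems of [9], which minimise total edge cost or total shortest-path cost over all solutions, are NP-hard as well, since solving either one decides whether a solution exists.

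## 4 Conclusions and Future Work

We have reproved the NP-completeness of PNRC by recognising 3-colourability as a special case. A positive constraint makes a vertex choose a colour, and a negative constraint stops two neighbours from choosing the same one. We have also shown that one negative constraint suffices for hardness if many positive constraints are allowed.

The first reduction has linear size and works in the same way for any number of colours. It could therefore be used to turn standard colouring benchmarks into test instances for reachability propagators.
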